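# Can One Distance Control Regret Transfer for Every Predict-then-Optimize Problem?

Claude

*Autonomous unpublished manuscript*

*A population-aware metric for finite-dimensional task families*

## Abstract

Dataset distances are used to decide which source task to transfer from. In Predict-then-Optimize (PtO), transfer is measured by decision regret, and existing proposals build the optimization problem into the distance. We show that, for a bounded family of tasks with $m$ parameters, one metric serves all problems that satisfy a regularity condition: expected decision quality is convex and Lipschitz in the task parameter, up to a term common to all models. This condition allows discontinuous solvers and arbitrary model classes.

The metric is obtained by optimal transport between the population of tasks and a uniform distribution. For each regular problem, it bounds the change in every model's regret between any task outside a set of mass $\delta$ and any other task. Up to a factor $O((m/\delta)^{1/3})$, it is the smallest distance with this property. In any library of $n$ tasks with known parameters, an optimal model of the nearest source has regret $O_{m,\delta}(n^{-2/m})$ for all but a $\delta$ fraction of targets. Full knowledge of the problem cannot improve this exponent. The decision-aware distance OTD³ can instead incur regret of order $n^{-1/(m-1)}$ on every target, whatever its weights.

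## 1 Introduction

A practitioner with many source datasets and a new target would like to choose a source without training on each one. Dataset distances offer a way to do this, and those based on Optimal Transport (OT) have been effective in supervised learning [Courty et al., 2017, Alvarez-Melis and Fusi, 2020].

The Predict-then-Optimize (PtO) framework makes the choice harder. Predictions are passed to an optimization problem, and a model is judged by the regret of the resulting decisions [Donti et al., 2017, Elmachtoub and Grigas, 2022]. A large shift may leave every decision unchanged, while a small one may cross a decision boundary. Rodriguez-Diaz et al. [2025] therefore asked which notion of distance is right for PtO tasks. They proposed OTD³, which adds a decision term to the feature and label terms of the OT cost.

Their work leaves the question open in three respects. Its adaptation bound requires decision quality to be Lipschitz in the prediction, which fails for Top-K selection and shortest paths. Its weights are tuned against observed transfer. Finally, it gives no standard by which a distance could be called optimal.

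In this work we give such a standard and meet it, for bounded task families with $m$ parameters that satisfy Assumption 3.1. The distance needs no information about decisions. It needs the *population of tasks*. Every population determines an artificial optimization problem whose optimal decisions are uniformly distributed. We prove that, at most tasks, this one problem is as sensitive to shifts as any other, up to a factor linear in $m$.

Our contributions are as follows:

- We define a metric $d_\nu$ from a task population $\nu$ and a norm on the parameters. It has no component weights and uses no solver or trained model.
- We prove an adaptation bound in $d_\nu$ for every regular problem, outside a problem-dependent set of tasks of mass $\delta$. No density or margin condition is needed. Up to a factor $O((m/\delta)^{1/3})$, no smaller distance has such a bound.
- We show that the number of $d_\nu$-balls needed to cover the family at regret level $\varepsilon$ grows as $\varepsilon^{-m/2}$. A valid distance that ignores both the problem and the population needs order $\varepsilon^{-m}$.
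- We deduce that nearest-source selection attains the optimal worst-case rate $n^{-2/m}$ on all but a $\delta$ fraction of any library. For $m\ge3$, OTD³ can be polynomially worse.

## 2 Related Work

**Decision-Aware Distances.** Stochastic programming compares distributions through the objectives of a given problem [Rachev and Römisch, 2002]. Regret has been used as a transport cost for scenario reduction [Bertsimas and Mundru, 2023], stability analysis [Peyrousset and Tran, 2026] and population shift [Liu and Liu, 2026]. Like OTD³, these distances are built for one optimization problem. Skalse et al. [2024] characterize distances between reward functions by matching upper and lower bounds on worst-case regret. We adopt a similar standard, but allow a small set of exceptional tasks. Empirically, the Wasserstein-nearest source can be a poor choice [Verbii et al., 2026].

**Convex Approximation.** The exponent $m/2$ is classical for approximating *one known* convex body or function [Dudley, 1974, Bronshtein and Ivanov, 1975, Naszódi et al., 2020, Arya et al., 2024]. The new point here is that a single metric, fixed before the problem is revealed, achieves it for each problem on most of an arbitrary population. The closest analogue we know is the spanning tree of Chazelle and Welzl [1989], which depends on a point set and has few edges crossing any hyperplane.

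**Techniques.** Transport to a uniform distribution underlies multivariate ranks [Chernozhukov et al., 2017]. Our comparison lemma is a contact-set argument of Alexandrov–Bakelman–Pucci type [Gilbarg and Trudinger, 2001, §9.1]. Caffarelli and Gutiérrez [1997] developed such arguments in the geometry of a Monge–Ampère potential, under regularity conditions on its measure. Our lemma allows any measure. The covering proof combines self-concordance [Nesterov and Nemirovskii, 1994, Bubeck and Eldan, 2015] with the idea of integrating the Hessian determinant of a log-Laplace transform [Klartag, 2006].

## 3 Background

### 3.1 Optimal Transport

Fix a norm $\|\cdot\|$ on $\mathbb R^m$. Let $\Theta$ be its closed unit ball, and let $B$ be the unit ball of the dual norm $\|\cdot\|_*$.

Let $\nu$ be a probability measure on $\Theta$. By the theorem of Brenier [1991], there is a convex function $\psi$ whose gradient pushes the uniform distribution on $B$ forward to $\nu$, and this gradient is unique almost everywhere. Since $\nu$ has bounded support, $\psi$ is Lipschitz on $B$. It is unique there up to an additive constant. For $\theta\in\mathbb R^m$ and $v\in B$, define

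$$
\varphi(\theta)=\max_{v\in B}\{\langle\theta,v\rangle-\psi(v)\},\qquad
D(\theta,v)=\varphi(\theta)+\psi(v)-\langle\theta,v\rangle. \tag{1}
$$

The *transport slack* $D$ is nonnegative and does not depend on the additive constant. It vanishes when $\theta=\nabla\psi(v)$.

### 3.2 Optimal Transport Dataset Distances

Consider maximizing an objective $g(z;y)$ over decisions $z\in\Omega$, with oracle $w^*(y)$. OTD³ attaches the decision $z=w^*(y)$ to each feature-label pair $(x,y)$. It is the OT cost between two such datasets under the ground cost

$$
\alpha_Xd_{\mathcal X}(x,x')+\alpha_Yd_{\mathcal Y}(y,y')+\alpha_W|g(z;y')-g(z';y')|,
$$

with nonnegative weights. Setting $\alpha_W=0$ gives a feature-label distance.

### 3.3 Predict-then-Optimize Task Families

A *task* is a distribution $P_\theta$ of features and labels, indexed by $\theta\in\Theta$. A model $f$ from a class $\mathcal F$ makes a decision $z_f(x)$, typically $w^*(f(x))$. Its expected quality and regret are

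$$
Q_\theta(f)=\mathbb E_{P_\theta}\,g(z_f(x);y),\qquad
R_\theta(f)=\sup_{f'\in\mathcal F}Q_\theta(f')-Q_\theta(f).
$$

We assume the supremum is finite. Regret against the hindsight optimum differs from $R_\theta$ by a term that does not depend on the model.

Only the functions $\theta\mapsto Q_\theta(f)$ matter below, and we call any collection of such functions a *problem* $\mathcal M$. A problem thus includes the objective, the solver and the model class.

**Assumption 3.1.** The problem is *$L$-regular*: there is a function $c:\Theta\to\mathbb R$ such that, for every $f$, the map $\theta\mapsto Q_\theta(f)+c(\theta)$ is convex and $L$-Lipschitz on $\Theta$.

The assumption holds for every model class in each of the following cases. In the first two, $Q_\theta(f)$ is affine in $\theta$, so it extends to $\Theta$ from any smaller parameter set.

- *Linear target shift.* The feature distribution is fixed, $y=y_0(x)+A(x)\theta$, and $g(z;y)=\langle y,z\rangle$. Take $L=\sup_{\|h\|\le1}\mathbb E\sup_{z\in\Omega}|\langle A(x)h,z\rangle|$, provided it is finite. This includes the Top-K and Warcraft families of Rodriguez-Diaz et al. [2025].
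- *Mixtures.* The tasks are mixtures of $m+1$ domains and $|g|\le1$. Take the $\ell_1$ norm and $L=2$.
- *Smooth families.* The norm is Euclidean, $|g|\le1$, and the density of $P_\theta$ is a $C^2$ map into $L^1$ with first and second derivatives bounded by $L_1$ and $L_2$. Take $c(\theta)=L_2\|\theta\|^2/2$ and $L=L_1+L_2$.

We measure transfer by the largest change in the regret of any model, on a cube-root scale:

$$
d_{\mathcal M}(\theta,\theta')=\sup_{f\in\mathcal F}\big|R_\theta(f)^{1/3}-R_{\theta'}(f)^{1/3}\big|. \tag{2}
$$

The cube root makes a sum over scales converge in Theorem 5.5. An optimal model for $\theta'$ has regret at most $d_{\mathcal M}(\theta,\theta')^3$ on $\theta$. More generally, $(x+e)^3\le2x^3+12e^3$ for $x,e\ge0$, so every model satisfies

$$
R_\theta(f)\le2R_{\theta'}(f)+12\,d_{\mathcal M}(\theta,\theta')^3. \tag{3}
$$

Regret is $2L$-Lipschitz in $\theta$, which gives the first-order bound

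$$
d_{\mathcal M}(\theta,\theta')^3\le2L\|\theta-\theta'\|\le4L. \tag{4}
$$

## 4 Motivating Example

The following Top-1 problem shows that decision information does not by itself improve on (4). Let $m\ge2$ and use the $\ell_\infty$ norm.

*Predict:* There are two equally likely features and $m+1$ items, numbered from $0$. Their utilities are

$$
y(1)=(4,\,2+\theta_1,\,\theta_2,\dots,\theta_m),\qquad
y(2)=(2,\,4+\theta_1,\,\theta_2,\dots,\theta_m).
$$

The model class is misspecified and contains only constant predictors.

*Optimize:* Select the item with the largest predicted utility.

The available qualities are $3,\ 3+\theta_1,\ \theta_2,\dots,\theta_m$, so the problem is $1$-regular. For an integer $k\ge2$, form a library of $n=2k^{m-1}$ tasks. Let $\theta_1=\pm1/(2k)$, and let each other coordinate take $k$ equally spaced values from $-1$ to $1$. Two tasks are *partners* if they differ only in the sign of $\theta_1$.

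**Proposition 4.1.** Let $d_{\mathcal Y}$ be any $\ell_p$ distance, $1\le p\le\infty$. For all weights, the partner of each task is an OTD³-nearest source in this library, and it is the unique one if $\alpha_Y>0$. An optimal model of the partner has regret $1/(2k)\ge\frac12n^{-1/(m-1)}$.

The library is thin in the first coordinate, and a single decision boundary separates every task from its partner. This risk is visible from the library alone. A good distance should stretch the directions in which the population is thin, at every location and scale. Transport to a uniform distribution does this.

## 5 Population-Aware Task Distance

### 5.1 Task Distance Formulation

Given a population $\nu$, consider the *transport problem* with decisions $v\in B$ and qualities $Q_\theta(v)=\langle\theta,v\rangle-\psi(v)$. It is $1$-regular, and its regret is the slack $D(\theta,v)$. When $\theta$ is the mean label, it is the problem with objective $g(v;y)=\langle y,v\rangle-\psi(v)$.

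**Definition 5.1.** The *population-aware distance* between $\theta,\theta'\in\Theta$ is

$$
d_\nu(\theta,\theta')=\max_{v\in B}\big|D(\theta,v)^{1/3}-D(\theta',v)^{1/3}\big|.
$$

**Proposition 5.2.** For every population $\nu$, $d_\nu$ is a metric on $\Theta$, and $d_\nu(\theta,\theta')^3\le2\|\theta-\theta'\|$.

**Evaluating the Distance.** For a finite library, $\psi$ solves one semi-discrete OT problem, and each value of $\varphi$ is a concave maximization over $B$. Write

$$
\Delta_h\varphi(\theta)=\varphi(\theta+h)+\varphi(\theta-h)-2\varphi(\theta).
$$

Lemma B.2 determines $d_\nu$, up to an absolute constant, from these second differences along the line through the two tasks. When $m=1$ and the norm is the absolute value,

$$
\Delta_h\varphi(\theta)=2\int(|h|-|\xi-\theta|)_+\,d\nu(\xi).
$$

A shift is therefore charged roughly its length times the population mass that it spans.

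### 5.2 Decision Regret Adaptation Bound

**Theorem 5.3.** Let $\nu$ be any probability measure on $\Theta$ and let $\delta\in(0,1)$. For every $L$-regular problem there is a closed set $A\subseteq\Theta$ with $\nu(A)\ge1-\delta$ such that

$$
\big|R_\theta(f)^{1/3}-R_{\theta'}(f)^{1/3}\big|\le\Big(\frac{128\,Lm}{\delta}\Big)^{1/3}d_\nu(\theta,\theta')
$$

for all $\theta\in A$, all $\theta'\in\Theta$ and all models $f$.

The set $A$ depends on the problem, and the metric does not. Only one of the two tasks must lie in $A$, and it may be the source or the target. The other task and the model may be chosen adversarially.

The proof, given in the supplementary material, counts volume. Shrink the ball $B$ by a factor $1-t$, cut it into one piece per model, and translate each piece by $t$ times the slope of that model's quality. With a suitable cut, the translated pieces are disjoint and remain in $B$. The transport map sends them to tasks at which the given problem is at most $1/t$ times as curved as the transport problem. These tasks therefore have mass at least $(1-t)^m$.

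We can now say in what sense $d_\nu$ is the right distance. Call a function $d:\Theta^2\to[0,\infty)$ *$\delta$-valid for $\nu$* if every $1$-regular problem has a set $A$ with $\nu(A)\ge1-\delta$ such that $d_{\mathcal M}\le d$ on $A\times\Theta$. Theorem 5.3 says that $(128m/\delta)^{1/3}d_\nu$ is $\delta$-valid.

**Proposition 5.4.** Let $\delta\in(0,1)$.

1. If $d$ is $\delta$-valid for $\nu$, then $d\ge d_\nu$ on $A\times\Theta$ for some set $A$ with $\nu(A)\ge1-\delta$.
2. For every $m$ and $\delta\le1/2$, there are a norm and a population for which $\lambda^{1/3}d_\nu$ is not $\delta$-valid whenever $\lambda<m/(32\delta)$.
3. If $d$ is $\delta$-valid for every population, then $d(\theta,\theta')^3\ge2\|\theta-\theta'\|$ for all $\theta,\theta'$.

By part 3 and a volume comparison, a valid distance that ignores the population needs at least $(2/\varepsilon)^m$ balls of radius $\varepsilon^{1/3}$ to cover $\Theta$. The next result halves this exponent.

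**Theorem 5.5.** For every population $\nu$ and every $\varepsilon\in(0,4]$, the set $\Theta$ is covered by at most

$$
(2^{17}m/\varepsilon)^{m/2}
$$

$d_\nu$-balls of radius $\varepsilon^{1/3}$ with centers in $\Theta$.

## 6 Selecting Source Datasets

The population need not be known in advance. It suffices to use the empirical distribution of the tasks at hand, including the target.

**Theorem 6.1.** There is an absolute constant $C$ with the following property. Let $\theta^1,\dots,\theta^n\in\Theta$ be any $n\ge2$ tasks, let $\nu$ be their empirical distribution, and let $\delta\in(0,1)$. For every $L$-regular problem, all but at most $\delta n$ indices $i$ satisfy

$$
R_{\theta^i}(f)\le2R_{\theta^j}(f)+\frac{CLm^2}{\delta}\,(\delta n)^{-2/m}
$$

for every model $f$ and every $j\ne i$ minimizing $d_\nu(\theta^i,\theta^j)$.

The construction is symmetric in the tasks. Hence, if the target and sources are drawn independently from an unknown population, then for each fixed problem the bound holds for the target with probability at least $1-\delta$. If the parameters are replaced by estimates in $\Theta$ with error at most $\eta$, the Lipschitz property of regret shows that the bound increases by at most $6L\eta$.

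**Proposition 6.2.** For the Euclidean norm and every $n\ge2$, there are $n$ tasks and a $1$-regular problem such that the optimal model of each task has regret at least $\frac12n^{-2/m}$ on every other task.

The exponent in Theorem 6.1 is therefore optimal, even for a rule that evaluates every source model on the target. For fixed $m$ and $\delta$, a library of order $\varepsilon^{-m/2}$ tasks always suffices to reach regret $\varepsilon$ with $d_\nu$. By Proposition 4.1, OTD³ can fail to reach it with order $\varepsilon^{-(m-1)}$ tasks.

**Designing the Library.** If the sources can be chosen, the guarantee also holds in expectation, at the cost of a logarithm.

**Corollary 6.3.** For every population $\nu$ and integer $N\ge1$, there is a Borel map $a:\Theta\to\Theta$ with at most $N$ values such that every $L$-regular problem satisfies

$$
\mathbb E_{\theta\sim\nu}\,d_{\mathcal M}(\theta,a(\theta))^3\le CLm^2N^{-2/m}\log(2N),
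$$

where $C$ is an absolute constant.

Both the $N$ sources and the assignment of targets to them are fixed before the optimization problem is known.

## 7 Discussion

For regular finite-dimensional families, the population of tasks determines a distance that controls regret transfer for every problem on most tasks. It is the smallest such distance up to a factor $O((m/\delta)^{1/3})$, and it selects sources at the optimal worst-case rate. Decision information can still help on a particular problem, as the experiments of Rodriguez-Diaz et al. [2025] show. It cannot improve the worst-case exponent.

The results have several limits. The task parameters must be known or estimated, and the rates are useful only when $m$ is small. The absolute constants are large and have not been optimized. The bounds compare the same model on two tasks and do not describe the dynamics of fine-tuning. Natural next steps are to replace $m$ by an effective dimension for nonparametric families, and to decide whether the logarithm in Corollary 6.3 is necessary.

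---

# Supplementary Material

## A Proofs of Propositions 4.1 and 5.2

*Proof of Proposition 4.1.* In every task, the hindsight decision is item $0$ at feature $1$ and item $1$ at feature $2$. The coupling that matches equal features therefore has no feature or decision cost. Its total cost is $\alpha_Y\|\theta-\theta'\|_p$.

By Jensen's inequality, every coupling costs at least $\alpha_Y$ times the distance between the mean labels, which is the same number. So OTD³ equals $\alpha_Y\|\theta-\theta'\|_p$.

The partner of a task is at $\ell_p$ distance $1/k$, and all other tasks are at distance at least $2/(k-1)$. An optimal constant predictor selects item $1$ if $\theta_1>0$ and item $0$ if $\theta_1<0$. The partner's choice thus loses $|\theta_1|=1/(2k)$. ∎

*Proof of Proposition 5.2.* The function $d_\nu$ is the supremum distance between the functions $D(\theta,\cdot)^{1/3}$, so it is symmetric and satisfies the triangle inequality. If $d_\nu(\theta,\theta')=0$, then $\langle\theta-\theta',v\rangle$ is constant on $B$, and hence $\theta=\theta'$. The upper bound is (4) for the transport problem. ∎

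## B Preamble for Theorem 5.3

### B.1 Comparison with the Transport Potential

**Lemma B.1.** Let $F:\mathbb R^m\to\mathbb R$ be convex and $1$-Lipschitz, and let $t\in(0,1)$. The closed set

$$
A_F=\{\theta\in\Theta:\ t\,\Delta_hF(\theta)\le\Delta_h\varphi(\theta)\text{ for all }h\in\mathbb R^m\}
$$

satisfies $\nu(A_F)\ge(1-t)^m$.

*Proof.* Suppose first that $F=\max_{j\le J}\ell_j$, where $\ell_j(\theta)=b_j+\langle\theta,z_j\rangle$ and $z_j\in B$. For $q\in(1-t)B$ we have $q+tz_j\in B$. Define

$$
H_q(\theta)=\langle\theta,q\rangle+tF(\theta)-\varphi(\theta),\qquad
M_j(q)=\psi(q+tz_j)+tb_j,\qquad M(q)=\max_jM_j(q).
$$

By (1), for all $\theta\in\mathbb R^m$,

$$
\langle\theta,q\rangle+t\ell_j(\theta)-\varphi(\theta)=M_j(q)-D(\theta,q+tz_j). \tag{5}
$$

Since $D\ge0$, it follows that $H_q\le M(q)$ everywhere.

Let $C_j$ be the set of $q\in(1-t)B$ for which $j$ is the smallest index with $M_j(q)=M(q)$. These Borel sets partition $(1-t)B$. Let $U_j$ consist of the points of $C_j+tz_j$ that lie in the interior of $B$ and at which $\psi$ is differentiable. Only a null set is removed, so $\operatorname{vol}(U_j)=\operatorname{vol}(C_j)$.

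Take $v\in U_j$, and put $q=v-tz_j$ and $\theta=\nabla\psi(v)$. Then $D(\theta,v)=0$, and (5) gives

$$
M(q)=\langle\theta,q\rangle+t\ell_j(\theta)-\varphi(\theta)\le H_q(\theta)\le M(q).
$$

Equality holds throughout, which has two consequences.

First, $\theta$ maximizes $H_q$ over $\mathbb R^m$. Thus $\Delta_hH_q(\theta)\le0$ for every $h$, which says that $\theta\in A_F$.

Second, $\ell_j(\theta)=F(\theta)$. If also $\ell_i(\theta)=F(\theta)$, then (5) gives $M_i(q)\ge H_q(\theta)=M(q)$, and so $i\ge j$. Hence $j$ is the smallest index at which the maximum defining $F(\nabla\psi(v))$ is attained. In particular, $v$ determines $j$, and the sets $U_j$ are disjoint.

Since $\nabla\psi$ pushes the uniform distribution on $B$ forward to $\nu$,

$$
\nu(A_F)\ge\frac{\sum_j\operatorname{vol}(U_j)}{\operatorname{vol}(B)}=(1-t)^m.
$$

For general $F$, choose a supporting affine function at each point of a countable dense set. Their slopes lie in $B$. Let $F_J$ be the maximum of the first $J$ of them, so that $F_J\to F$ pointwise. A point that belongs to infinitely many $A_{F_J}$ belongs to $A_F$. Therefore $\nu(A_F)\ge\limsup_J\nu(A_{F_J})\ge(1-t)^m$. ∎

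### B.2 Regret Transfer and Second Differences

Call a problem *affine* if every $Q_\theta(f)$ is affine in $\theta$ with slope in $B$. Its value $F(\theta)=\sup_fQ_\theta(f)$ is then convex and $1$-Lipschitz on all of $\mathbb R^m$. Define

$$
\omega_F(\theta,\theta')=\sup_{s\ge1}\ s^{-3}\,\Delta_{s(\theta'-\theta)}F(\theta).
$$

**Lemma B.2.** Every affine problem satisfies $d_{\mathcal M}^3\le8\,\omega_F$ and $\omega_F\le16\,d_{\mathcal M}^3$.

*Proof.* Put $h=\theta'-\theta$ and $\sigma(s)=\Delta_{sh}F(\theta)$. For a model $f$, write $a_f=R_\theta(f)=x^3$ and $a'_f=R_{\theta'}(f)=x'^3$.

*First inequality.* The function $r(s)=F(\theta+sh)-Q_{\theta+sh}(f)$ is convex and nonnegative, and $r(s)+r(-s)=2a_f+\sigma(s)$. Hence $r(\pm s)\le2a_f+\sigma(s)$. For $s\ge1$, convexity gives

$$
\frac{r(0)-r(-s)}s\le r(1)-r(0)\le\frac{r(s)-r(0)}s.
$$

With $w=\omega_F(\theta,\theta')^{1/3}$, we obtain

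$$
|x'^3-x^3|\le\frac{x^3+s^3w^3}{s}\qquad(s\ge1).
$$

There are three cases.

- If $w=0$, letting $s\to\infty$ gives $x'=x$.
- If $x\ge w>0$, take $s=x/w$. Then $x^2|x'-x|\le|x'^3-x^3|\le2x^2w$.
- If $x<w$, take $s=1$. Then $x'^3\le3w^3$, so $x$ and $x'$ both lie in $[0,2w]$.

In each case $|x'-x|\le2w$.

*Second inequality.* Affinity of $Q$ gives

$$
Q_{\theta\pm sh}(f)=F(\theta)-a_f\pm s\big(F(\theta')-F(\theta)+a_f-a'_f\big).
$$

Taking suprema over $f$ and adding the two identities,

$$
\sigma(s)=\sup_f\{s(a_f-a'_f)-a_f\}+\sup_f\{s(a'_f-a_f)-a_f\}.
$$

Let $d=d_{\mathcal M}(\theta,\theta')$ and $e=sd$, with $s\ge1$. Since $x'\ge(x-d)_+$, the first expression in braces is at most $3x^2e-x^3\le4e^3$. Since $x'\le x+d$, convexity of the cube bounds the second by

$$
s\big((x+d)^3-x^3\big)-x^3\le(x+e)^3-2x^3\le12e^3.
$$

Thus $\sigma(s)\le16s^3d^3$. ∎

## C Proofs of Theorem 5.3 and Proposition 5.4

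*Proof of Theorem 5.3.* By scaling, assume $L=1$. Adding $c$ to all qualities leaves regret unchanged, so assume that each $\theta\mapsto Q_\theta(f)$ is convex and $1$-Lipschitz on $\Theta$.

We first reduce to an affine problem. Each quality function extends to a convex $1$-Lipschitz function on $\mathbb R^m$, by infimal convolution with the norm. So for each $\xi\in\Theta$ it has an affine minorant with slope in $B$ that is exact at $\xi$. Let $\widetilde{\mathcal M}$ be the affine problem whose models are the pairs $(f,\xi)$ and whose qualities are these minorants.

The value $F$ of $\widetilde{\mathcal M}$ agrees on $\Theta$ with that of $\mathcal M$. Its regret therefore satisfies $\widetilde R_\theta(f,\xi)\ge R_\theta(f)$, with equality when $\xi=\theta$. Consequently

$$
R_\theta(f)^{1/3}-R_{\theta'}(f)^{1/3}
\le\widetilde R_\theta(f,\theta')^{1/3}-\widetilde R_{\theta'}(f,\theta')^{1/3}
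\le d_{\widetilde{\mathcal M}}(\theta,\theta').
$$

Exchanging the two tasks shows that $d_{\mathcal M}\le d_{\widetilde{\mathcal M}}$.

Apply Lemma B.1 with $t=\delta/m$ and set $A=A_F$. Then $\nu(A)\ge(1-\delta/m)^m\ge1-\delta$. The transport problem is affine with value $\varphi$, so Lemma B.2 applies to it as well as to $\widetilde{\mathcal M}$. On $A\times\Theta$ we conclude that

$$
d_{\mathcal M}^3\le8\,\omega_F\le\frac8t\,\omega_\varphi\le\frac{128\,m}{\delta}\,d_\nu^3.\qquad∎
$$

*Proof of Proposition 5.4.*

1. Apply the definition of validity to the transport problem, for which $d_{\mathcal M}=d_\nu$.

2. Use the $\ell_1$ norm, so that $B=[-1,1]^m$, and let $\nu$ be uniform on $[-1/m,1/m]^m$. Then $\psi(v)=\|v\|_2^2/(2m)$ and $\Delta_h\varphi\le m\|h\|_2^2$. Consider the problem $Q_\theta(z)=\langle\theta,z\rangle$ with $z\in\{-1,1\}^m$.

   With probability $1-(1-2\delta/m)^m\ge1-e^{-2\delta}>\delta$, some coordinate satisfies $0<|\theta_i|\le2\delta/m^2$. Let $\theta'$ be obtained by changing its sign. The optimal decision for $\theta$ has regret $2|\theta_i|$ on $\theta'$, while Lemma B.2 gives $d_\nu(\theta,\theta')^3\le32m\theta_i^2$. Hence $d_{\mathcal M}^3/d_\nu^3\ge1/(16m|\theta_i|)\ge m/(32\delta)$.

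3. Fix $\theta$ and let $\nu$ be the point mass at $\theta$. Consider the problem $Q_\xi(v)=\langle\xi-\theta,v\rangle$ with $v\in B$. Every decision has zero regret on $\theta$, and the largest regret on $\theta'$ is $2\|\theta'-\theta\|$. Since $\delta<1$, the set $A$ in the definition of validity contains $\theta$. ∎

## D Proof of Theorem 5.5

### D.1 Standard Facts

A convex $C^3$ function $\Phi$ on $\mathbb R^m$ is *self-concordant* if $|\nabla^3\Phi(\theta)[h,h,h]|\le2|h|_\theta^3$ for all $\theta$ and $h$, where $|h|_\theta^2=h^\top\nabla^2\Phi(\theta)h$. We use the following facts.

**(F1)** Self-concordance is preserved by sums and by multiplication by constants at least $1$. If $\Phi$ is self-concordant and $r=|\theta'-\theta|_\theta<1$, then

$$
(1-r)^2\nabla^2\Phi(\theta)\preceq\nabla^2\Phi(\theta')\preceq(1-r)^{-2}\nabla^2\Phi(\theta)
$$

[Nesterov and Nemirovskii, 1994, §2.1].

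**(F2)** A centered log-concave real random variable satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ [Bubeck and Eldan, 2015]. Exponential tilts and marginals preserve log-concavity. Hence the log-Laplace transform of a log-concave density on $B$ is self-concordant.

**(F3)** By John's theorem, we may choose coordinates in which the Euclidean norm satisfies $\|h\|\le|h|\le\sqrt m\,\|h\|$. In these coordinates $\|h\|_*\le m\|h\|$. By the Blaschke–Santaló inequality, $\operatorname{vol}(\Theta)\operatorname{vol}(B)\le\kappa_m^2$, where $\kappa_m$ is the volume of the Euclidean unit ball.

**(F4)** If $W$ is continuous and convex on $B$ with minimum $0$, then $\mathbb EW\le m$ under the density proportional to $e^{-W}$. Indeed, contracting $B$ by a factor $1/\beta$ toward a minimizer gives $\int_Be^{-\beta W}\ge\beta^{-m}\int_Be^{-W}$ for $\beta\ge1$. Take logarithms and differentiate at $\beta=1$.

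### D.2 The Covering

Put $\tau=\varepsilon/(256m)$, so that $\tau\le1/m$. For $k\ge0$, let $\tau_k=8^k\tau$ and

$$
\Lambda_k(\theta)=\log\int_B\exp\Big(\frac{\langle\theta,v\rangle-\psi(v)}{\tau_k}\Big)\,dv.
$$

Each $\Lambda_k$ is self-concordant by (F2). The vector $\bar v_k(\theta)=\tau_k\nabla\Lambda_k(\theta)$ is the mean of the density proportional to $e^{-D(\theta,v)/\tau_k}$, so it lies in $B$. Define

$$
\Phi(\theta)=\tfrac12|\theta|^2+\sum_{k\ge0}4^k\big(\Lambda_k(\theta)-\Lambda_k(0)\big).
$$

The first three derivatives of $\Lambda_k$ are $O(8^{-k})$, uniformly in $\theta$. So $\Phi$ is $C^3$, and it is self-concordant by (F1). From now on, $|h|_\theta$ refers to this $\Phi$. For $\theta\in2\Theta$,

$$
\|\nabla\Phi(\theta)\|_*\le2m+\sum_{k\ge0}\frac{4^k}{8^k\tau}\le\frac4\tau. \tag{6}
$$

*Step 1: if $\theta,\theta'\in\Theta$ and $|\theta'-\theta|_\theta\le1/2$, then $d_\nu(\theta,\theta')^3\le\varepsilon$.*

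Let $h=\theta'-\theta$, fix $k\ge0$, and put $H=2^kh$. By the definition of $\Phi$, we have $H^\top\nabla^2\Lambda_k(\theta)H\le1/4$. Applying (F1) to $\Lambda_k$ gives $H^\top\nabla^2\Lambda_k(\theta+\lambda H)H\le1$ for $|\lambda|\le1$.

Now apply (F4) to $W=D(\theta+H,\cdot)/\tau_k$. With expectation taken under the corresponding density,

$$
\varphi(\theta+H)\le\mathbb E\big[\langle\theta+H,v\rangle-\psi(v)\big]+m\tau_k
\le\varphi(\theta)+\langle H,\bar v_k(\theta+H)\rangle+m\tau_k.
$$

Adding the same inequality for $-H$ yields

$$
\Delta_H\varphi(\theta)\le\tau_k\int_{-1}^1H^\top\nabla^2\Lambda_k(\theta+\lambda H)H\,d\lambda+2m\tau_k\le4m\,8^k\tau.
$$

Given $s\ge1$, choose $k$ with $s\le2^k<2s$. Second differences of a convex function increase with the step length, so $\Delta_{sh}\varphi(\theta)\le32m\tau s^3$. Lemma B.2 now gives $d_\nu(\theta,\theta')^3\le256m\tau=\varepsilon$.

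*Step 2: counting disjoint ellipsoids.*

For $\theta\in\Theta$, let $E_\theta=\{\xi:|\xi-\theta|_\theta\le1/6\}$. Since $\|h\|\le|h|\le|h|_\theta$, this ellipsoid lies in $2\Theta$. By (F1),

$$
\int_{E_\theta}\sqrt{\det\nabla^2\Phi}\ \ge\ (5/6)^m\,6^{-m}\kappa_m.
$$

The map $\nabla\Phi$ is injective because $\Phi$ is strictly convex. The Cauchy–Schwarz inequality, a change of variables, (6) and (F3) give

$$
\int_{2\Theta}\sqrt{\det\nabla^2\Phi}
\le\Big(\operatorname{vol}(2\Theta)\,\operatorname{vol}\big(\nabla\Phi(2\Theta)\big)\Big)^{1/2}
\le(8/\tau)^{m/2}\kappa_m.
$$

Any family of pairwise disjoint ellipsoids $E_\theta$ therefore has at most $(415/\tau)^{m/2}\le(2^{17}m/\varepsilon)^{m/2}$ members.

*Step 3: passing to a cover.*

Take a maximal disjoint family. For any $\theta'\in\Theta$, the ellipsoid $E_{\theta'}$ meets some member $E_\theta$ at a point $\xi$. Two applications of (F1) give $|\theta'-\xi|_\theta\le(6/5)^2|\theta'-\xi|_{\theta'}$. Hence

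$$
|\theta'-\theta|_\theta\le\tfrac16\big(1+\tfrac{36}{25}\big)<\tfrac12.
$$

By Step 1, the $d_\nu$-balls of radius $\varepsilon^{1/3}$ around the centers of the family cover $\Theta$. ∎

## E Proofs for Section 6

*Proof of Theorem 6.1.* Let $\varepsilon=2^{17}m(\delta n/2)^{-2/m}$.

If $\varepsilon\le4$, Theorem 5.5 covers $\Theta$ by at most $\delta n/2$ balls of radius $\varepsilon^{1/3}$. Assign each index to a ball containing its task. At most $\delta n/2$ indices are alone in their ball. For every other index $i$, the triangle inequality shows that a nearest source $j$ satisfies $d_\nu(\theta^i,\theta^j)^3\le8\varepsilon$. If $\varepsilon>4$, this holds for all indices by Proposition 5.2.

Apply Theorem 5.3 with $\delta/2$ in place of $\delta$. This excludes at most $\delta n/2$ further indices. Each remaining index satisfies

$$
d_{\mathcal M}(\theta^i,\theta^j)^3\le\frac{256\,Lm}{\delta}\cdot8\varepsilon.
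$$

The claim follows from (3) and $2^{2/m}\le4$. ∎

*Proof of Proposition 6.2.* Let $r=n^{-1/m}$, and take a maximal subset of the Euclidean unit ball with pairwise distances at least $r$. The balls of radius $r$ around its points cover the unit ball, so it has at least $r^{-m}=n$ points. Keep $n$ of them.

Consider the problem $Q_\theta(z)=\langle\theta,z\rangle-\|z\|^2/2$ with $\|z\|\le1$. It is $1$-regular, its optimal decision is $z=\theta$, and its regret is $R_\theta(z)=\|\theta-z\|^2/2$. Between distinct tasks, this is at least $r^2/2$. ∎

*Proof of Corollary 6.3.* Let $\varepsilon=2^{17}mN^{-2/m}$. Cover $\Theta$ by at most $N$ balls of radius $\varepsilon^{1/3}$, using Theorem 5.5 if $\varepsilon\le4$ and a single ball otherwise. Let $a(\theta)$ be the center of the first ball containing $\theta$.

Put $X=d_{\mathcal M}(\theta,a(\theta))^3/L$ and $b=128m\varepsilon$. By (4), $X\le4$. For $x>b$, Theorem 5.3 with $\delta=b/x$ gives $\nu(X>x)\le b/x$. Integrating this tail bound and using $4/b\le N^2$,

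$$
\mathbb EX\le b\big(1+\max\{0,\log(4/b)\}\big)\le b\,(1+2\log N).
$$

Since $b=2^{24}m^2N^{-2/m}$, the claim follows. ∎
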